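\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\RS}{R_\Sigma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}

\begin{document}
\title{The Capacity Region of the Asymmetric Linear Deterministic Butterfly Network with Relay-Source Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The full-duplex butterfly network (BFN) with out-of-band feedback from the relay to the sources is studied without symmetry assumptions. The capacity region of the linear deterministic model is determined for all values of the six forward gains, every linear feedback channel, and every finite field. This extends the theorem of Chaaban, Sezgin and Tuninetti for symmetric binary networks. Unless the gains satisfy one linear equation, an additional sum-rate bound applies, which each feedback symbol relaxes by half a symbol. For the real Gaussian BFN with noisy feedback whose gains are fixed nonnegative integer powers of a parameter $Q$, the same region scaled by $\log_2Q$ gives the capacity region up to a gap that depends on the exponents but not on $Q$. The deterministic networks in which feedback yields a net gain are identified.
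\end{abstract}

\begin{IEEEkeywords}
Butterfly network, feedback, interference neutralization, capacity region, generalized degrees of freedom.
\end{IEEEkeywords}

\section{Introduction}
When two source-destination pairs share a wireless medium and have no direct links, all communication depends on a relay. Each destination may still overhear the source of the other pair. What it overhears is interference, but it is also side information. This setting is known as the butterfly network (BFN).

Avestimehr and Ho \cite{AH} used the linear deterministic model \cite{ADT} to approximate the capacity of the symmetric half-duplex Gaussian BFN. Chaaban, Sezgin and Tuninetti \cite{CST} made the relay full-duplex and gave it a dedicated feedback channel to the sources. They formulated the deterministic model with general gains, and found its capacity region when both users have the same gains. They also showed that one feedback bit can be worth two bits of sum-rate. Theirs is the closest earlier result, and we know of no published extension to unequal gains or to Gaussian noise. Related work treats the symmetric interference relay channel without feedback \cite{GCS}, rate-limited feedback without a relay \cite{VSA}, and feedback in a two-hop network with two relays \cite{COD}.

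\subsection{Contributions}
Our main result, Thms.~\ref{th:outer} and~\ref{th:inner}, is the capacity region of the linear deterministic BFN with arbitrary forward gains and an arbitrary linear out-of-band feedback channel, over any finite field. The symmetric case turns out to be exceptional. There, feedback is useless if the relay-destination links are at least as strong as the cross links \cite{CST}. This can fail once a single gain is changed by one level. The proof has three components.
\begin{itemize}
\item \textbf{A bound on $2(R_1+R_2)$}: It applies when the gains around the network do not balance, and it depends on the joint rank of the two feedback links. The other bounds are cut-set and cooperation bounds in the spirit of \cite{CST,Tun}.
\item \textbf{Causal neutralization}: We use interference neutralization \cite{MDFT}, with future symbols passed to the relay on levels that the destinations do not hear \cite{AH,CST}. We combine this with rate splitting \cite{HK}, generic precoding \cite{XZGH}, and transfer matrices in a delay variable \cite{KM}. Achievability then reduces to four dimension conditions.
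\item \textbf{Feedback for alignment}: Besides bidirectional relaying as in \cite{CST}, a feedback symbol can let one source correct a level mismatch, while the other source neutralizes unaided.
\end{itemize}
Thm.~\ref{th:gauss} transfers the region to real Gaussian networks whose gains are fixed nonnegative integer powers of a common parameter, with a gap that depends only on the exponents.

\subsection{Paper Organization}
Sect.~\ref{s:model} gives the model and Sect.~\ref{s:outer} the upper bounds. The coding strategies are developed in Sect.~\ref{s:strat} and matched to the bounds in Sects.~\ref{s:bal} and~\ref{s:unbal}. Sect.~\ref{s:gauss} treats Gaussian noise, Sect.~\ref{s:net} treats the net feedback gain, and Sect.~\ref{s:sum} is a summary.

\subsection{Notation}
Throughout, $\{i,j\}=\{1,2\}$, and statements are meant for both choices unless one is specified. We write $(x)^+=\max\{x,0\}$ and $\RS=R_1+R_2$. Levels are counted from the bottom, $e_\ell$ is the unit vector of level $\ell$, and $L_n$ is the span of $e_1,\dots,e_n$. Both are zero for indices at most $0$.

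\section{The Asymmetric Linear Deterministic BFN with Feedback}\label{s:model}
Fix a finite field $\F$ and nonnegative integers $a_i$ (source-relay gains), $b_i$ (relay-destination gains) and $c_i$ (cross gains). Put $a=\max\{a_1,a_2\}$, $b=\max\{b_1,b_2\}$ and $q_i=\max\{a_i,c_i\}$. Source $i$ sends $X_i\in L_{q_i}$. The relay sends $X_r\in L_b$ and a feedback vector $X_f$. The outputs are
\begin{equation}\label{model}
Y_0=A_1X_1+A_2X_2,\qquad Z_i=C_iX_i+B_iX_r,\qquad Y_i=F_iX_f .
\end{equation}
The shifts $A_i,B_i,C_i$ move the top $a_i,b_i,c_i$ levels of their inputs, respectively, to the lowest levels of the output, and discard the rest.

The relay observes $Y_0$, and source $i$ observes $Y_i$ and has a message $M_i$. Each node's input depends on its past outputs and on its message, if it has one. The messages are independent and uniform. Since there are no direct links, \emph{$M_j$ must be decoded from $Z_i$}. Rates are in symbols of $\F$ per channel use, and capacity is defined with vanishing error probability.

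The matrices $F_1,F_2$ are arbitrary. Let $f_i=\rank F_i$, and let $f$ be the dimension of the sum of their row spaces. Extend a basis of the intersection of the row spaces to a basis of each. After this change of coordinates, $X_f$ has $f$ coordinates. Source $i$ hears $f_i$ of them, and $f-f_j$ are heard by source $i$ alone.

In the notation of \cite{CST}, $Z_1=Y_4$ and $Z_2=Y_3$. The case solved there is $\F=\F_2$, $a_i=n_s$, $b_i=n_r$, $c_i=n_c$ and $f_1=f_2=f=n_f$.

\section{Upper Bounds for the Asymmetric BFN with Feedback}\label{s:outer}
Define
\begin{gather*}
m_i=\max\{b_i,c_i\},\qquad h_i=(a_i-c_i)^+,\qquad g_i=(b_i-c_i)^+,\\
h=\max\{h_1,h_2\},\qquad g=\max\{g_1,g_2\},\qquad \mu=c_1+c_2+g,\\
\Delta_i=a_i+b_i+c_j,\qquad \Delta=\max\{\Delta_1,\Delta_2,a_1+b_2,a_2+b_1,c_1+c_2\}.
\end{gather*}
Thus $Z_i$ has $m_i$ levels, and only the relay reaches the top $g_i$ of them. The lowest $h_i$ levels of $X_i$ are heard only by the relay, and $C_ie_\ell=e_{\ell-h_i}$.

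\begin{theorem}\label{th:outer}
The capacity region of \eqref{model} is contained in the set $\cR$ of nonnegative pairs satisfying
\begin{subequations}
\begin{align}
R_i&\le\min\{a_i,\,m_j,\,b_j+f_j\},\label{ba}\\
\RS&\le m_i+h_i,\label{bb}\\
\RS&\le\max\{a_i,\,a_j+c_i\},\label{bc}\\
\RS&\le\mu,\label{bd}\\
\RS&\le\max\{b_i,\,b_j+c_i\}+f_j,\label{be}\\
2\RS&\le\Delta+f\qquad\text{if }\Delta_1\ne\Delta_2.\label{bf}
\end{align}
\end{subequations}
\end{theorem}
The proof is in Appendix~\ref{app:outer}. In a symmetric network, \eqref{bf} is absent, and \eqref{be} follows from \eqref{ba} if $n_c\ge n_r$ and from \eqref{bd} otherwise. What remains is the region of \cite{CST}.

The intuition for \eqref{bf} is as follows. To neutralize at $Z_i$ against a given relay level, source $i$ must use one particular level of its own. The levels used by the two sources coincide at the relay exactly when $\Delta_1=\Delta_2$. The relay then hears a sum that it already knows and can subtract. Otherwise these signals take up room at the relay, unless feedback lets a source correct the mismatch.

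For example, let $a_i=b_i=2n$ and $c_i=n$. The sum-capacity is $3n$, with or without feedback. If $b_1$ is raised to $2n+1$, Thms.~\ref{th:outer} and~\ref{th:inner} give the sum-capacity
\[
\min\{3n,\ (5n+1+f)/2\}.
\]
It now takes $n-1$ feedback symbols to return to $3n$.

We shall use one consequence of \eqref{bb} and \eqref{bc}:
\begin{equation}\label{star}
\RS+m_i\le\Delta.
\end{equation}
Indeed, $\RS+b_i\le\max\{a_j,a_i+c_j\}+b_i\le\Delta$, and $\RS+c_i\le m_j+h_j+c_i\le\max\{a_j+b_j,c_j\}+c_i\le\Delta$.

\section{Achievable Strategies}\label{s:strat}
\begin{theorem}\label{th:inner}
The capacity region of \eqref{model} is $\cR$. Every point of $\cR$ can be approached by linear codes with zero error.
\end{theorem}
The proof occupies this section and the next two. Multiplying all gains and feedback ranks by $n$ scales $\cR$ by $n$. It also produces $n$ disjoint copies of the network, one for each residue of the level modulo $n$, and these can be run in $n$ channel uses. It therefore suffices to achieve the integer points of $\cR$.

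Fix such a point and put
\begin{gather*}
p_i=(\RS-m_i)^+,\qquad k=\RS-a,\qquad \beta_i=(b_i-g_j)^+,\qquad \gamma_i=\big(c_i-(a_i-a_j)^+\big)^+,\\
\kappa_i=\max\{\beta_i,\gamma_i\},\qquad d_i=k+p_j-\kappa_i .
\end{gather*}
We will neutralize $p_i$ streams of source $i$ at $Z_i$. The definitions give
\begin{equation}\label{ident}
a+\gamma_i=\max\{a_i,a_j+c_i\},\qquad m_j+\beta_i=\max\{b_j,b_i+c_j\},\qquad m_j+\max\{\beta_i,c_i\}=\mu .
\end{equation}
Hence \eqref{ba}--\eqref{be} imply
\begin{equation}\label{facts}
p_i\le\min\{R_i,h_i\},\qquad k\le\gamma_i,\qquad p_j\le\min\{\beta_i+f_i,\ \max\{\beta_i,c_i\}\}.
\end{equation}
Also, \eqref{ident} gives $a+m_j+\kappa_i\ge\Delta$. So $d_i\le2\RS-\Delta$ if $p_j>0$, while $d_i\le0$ if $p_j=0$. With \eqref{star},
\begin{equation}\label{deficit}
d_i\le(2\RS-\Delta)^+\le\min\{p_1,p_2\}.
\end{equation}

\subsection{Generic precoding}
Signals are power series in the delay $D$. Linear algebra is over the infinite field $\K=\F(D)$, and $O(D^2)$ means that all entries vanish to order at least two at $D=0$.

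A property holds \emph{generically} if it holds outside the zero set of a nonzero polynomial in the parameters. A lower bound on a rank that holds at one point holds generically. Finitely many generic properties can be met simultaneously with each parameter taken from a prescribed infinite subset of $\K$, such as $\F[D]$.

We use Rado's theorem \cite{Rado} in its defect form. For subspaces $\cF,\cU_1,\dots,\cU_r$ and generic $u_l\in\cU_l$,
\begin{equation}\label{rado}
\dim(\cF+\operatorname{span}\{u_1,\dots,u_r\})=\min_{I\subseteq\{1,\dots,r\}}\Big[\dim\Big(\cF+\sum_{l\in I}\cU_l\Big)+r-|I|\Big].
\end{equation}
We also need a counterpart for vectors that come in pairs. It is proved in Appendix~\ref{app:pencil}.

\begin{lemma}\label{l:pencil}
Let $\phi,\psi$ be linear maps between two finite-dimensional $\K$-spaces. Let $n=\dim(\im\phi+\im\psi)$, and let $\rho$ be the least rank of $\lambda\phi+\lambda'\psi$ over $(\lambda,\lambda')\ne(0,0)$. For generic $\xi_1,\dots,\xi_p$, the vectors $\phi\xi_l,\psi\xi_l$ span a space of dimension at least $\min\{2p,\,p+\rho,\,n\}$.
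\end{lemma}

\subsection{Feedback}
Let $E_i$ be a $q_i\times f$ polynomial matrix. Its $f_i$ \emph{active} columns correspond to the coordinates heard by source $i$, and its other columns are zero. Source $i$ sends $x_i+E_ix_f$, where $x_i$ encodes its message and $x_f$ is the feedback sequence. The relay subtracts the contribution of $x_f$ from $Y_0$ to get $y=A_1x_1+A_2x_2$. It then forms
\[
w=(x_r,x_f)=Gy,\qquad G=O(D^2).
\]
This is causal: $w(t)$ is known after time $t-2$, so $x_f(t)$ can be fed back at time $t-1$ and used by the sources at time $t$. The destinations receive
\[
Z_i=C_ix_i+\bar B_iw,\qquad \bar B_i=[B_i,\ C_iE_i].
\]

\subsection{Cooperative interference neutralization}
Define
\begin{align*}
\cN_i&=\{(x,w): x\in L_{q_i},\ C_ix+\bar B_iw=0\},\\
\cW_i&=\{\bar B_iw:(x,w)\in\cN_j\text{ for some }x\},\\
\cY(\lambda)&=\{A_1x_1-\lambda A_2x_2:(x_1,w)\in\cN_1,\ (x_2,w)\in\cN_2\text{ for some }w\},\qquad\lambda\ne0 .
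\end{align*}
A vector $w$ occurs in $\cN_j$ exactly when the top $g_j$ levels of $x_r$ vanish. Also, $L_{h_i}\oplus0\subseteq\cN_i$. Therefore
\begin{equation}\label{WY}
\cW_i=L_{\beta_i}+\im C_iE_i,\qquad L_h\subseteq\cY(\lambda).
\end{equation}
If $p_i>0$, then $a_i>c_i$ and $A_i$ is the inclusion of $L_{a_i}$ in $L_a$. We then omit $A_i$ where convenient.

\begin{lemma}\label{l:main}
Suppose that there are matrices $E_1,E_2$ as above, an integer $0\le p_0\le\min\{p_1,p_2\}$, and $p_0$ \emph{shared vectors} in $\cN_1\cap\cN_2$, written as the columns of $(V_0,W_0)$, such that $\rank C_iV_0=p_0$ and
\begin{enumerate}
\item[(C1)] $\rank\bar B_i\ge R_j$;
\item[(C2)] $\dim\cW_i\ge p_j$ and $\dim(\cW_i+L_{\gamma_i})\ge k+p_j-p_0$;
\item[(C3)] $\dim\cY(1)\ge p_1+p_2-p_0$;
\item[(C4)] if $p_j>p_0$, then $\dim(\cY(\lambda)+\im V_0)\ge R_i+\RS-\mu$ for all $\lambda\ne0$.
\end{enumerate}
Then $(R_1,R_2)$ can be approached by linear codes with zero error.
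\end{lemma}
We prove the lemma in four steps.

\subsubsection{Encoding}
Source $i$ precodes its $R_i$ streams with $S_i=[V_0,V_i,K_i]$. Here $(V_i,W_i)$ has $p_i-p_0$ columns in $\cN_i$, and $K_i$ has $R_i-p_i$ columns in $L_{q_i}$. Put
\[
\Psi=[V_0,A_1V_1,A_2V_2],\qquad\Omega=[W_0,W_1,W_2].
\]
If $G\Psi=\Omega$, the first $p_i$ streams of source $i$ vanish at $Z_i$. The streams of source $j$ and the other streams of source $i$ reach $Z_i$ through
\[
H_i(G)=[\bar B_iGA_jS_j,\ (\bar B_iGA_i+C_i)K_i].
\]
It suffices to find $G=O(D^2)$ with $G\Psi=\Omega$ such that both $H_i(G)$ are injective. Indeed, we can then scale $S_i$ to make it polynomial, and let each stream carry a polynomial of degree less than $N$. The left inverses of the resulting transfer matrices have poles of some fixed order $n_0$ at $D=0$. Hence $N+n_0$ outputs determine the desired messages.

\subsubsection{Relay processing}
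We first find precoders for which $G\Psi=\Omega$ has a solution $G_0=O(D^2)$. Say $h_1\le h_2$, and let $o=(p_1+p_2-p_0-h)^+$. By \eqref{facts}, $o\le p_i-p_0$.

By (C3) and \eqref{WY}, $\cY(1)$ contains $o$ independent vectors $y_1,\dots,y_o$ supported above level $h$. In their matrix, choose a maximal square submatrix whose determinant has least order at $D=0$, and multiply on the right by its inverse. By Cramer's rule, the $y_l$ now have no pole at $D=0$ and are independent there. Write $y_l=x_{1l}-x_{2l}$ with $(x_{il},w_l)\in\cN_i$.

Let $n$ be large. Replace $V_0$ by $V_0+D^{-n}[e_1,\dots,e_{p_0}]$. This preserves all hypotheses, by \eqref{WY} and $p_0\le h_1$. Take the first $o$ columns of $(V_i,W_i)$ to be $(D^{-n}e_{p_0+l}+x_{il},\,w_l)$. Take the others to be $(e_\ell,0)$, where
\[
p_0+o<\ell\le p_1\quad\text{for }i=1,\qquad p_1<\ell\le p_1+p_2-p_0-o\quad\text{for }i=2.
\]
These lie in $\cN_i$, because $p_1\le h_1$ and $p_1+p_2-p_0-o\le h_2$.

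For $l\le o$, replace column $l$ of $(V_2,W_2)$ by its difference with column $l$ of $(V_1,W_1)$, namely $(y_l,0)$. Then multiply the first $p_0+o$ columns of $(\Psi,\Omega)$ by $D^n$. Let $P$ be the invertible matrix of these column operations. For large $n$ we have $\Omega P=O(D^2)$, and at $D=0$ the columns of $\Psi P$ are $e_1,\dots,e_{p_1+p_2-p_0-o}$ and the $y_l(0)$, in some order. They are independent, so $\Psi P$ has a left inverse $\Lambda$ with no pole at $D=0$. Thus $G_0=\Omega P\Lambda$ is a solution.

This argument, with the same $P$, survives any perturbation of the coordinates of $(V_i,W_i)$, in a fixed basis of $\cN_i$, by elements of $D^{n'}\F[D]$ with $n'$ large. That set is infinite. We may therefore impose finitely many generic properties on $(V_i,W_i,K_i)$ and still have an injective $\Psi$ and a solution $G_0=O(D^2)$.

\subsubsection{A rank condition}
We claim that generically
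\begin{equation}\label{Mi}
\begin{bmatrix}A_iS_i&A_jS_j&0\\ C_iS_i&0&\bar B_iW_j\end{bmatrix}\quad\text{is injective.}
\end{equation}
By symmetry, take $i=1$. Let $\cU=\{(A_1x,C_1x):x\in L_{q_1}\}$ and $\cV=\{(A_2x,0):x\in L_{q_2}\}$. Let $\cU'$ and $\cV'$ be their subspaces in which $x$ is restricted to occur in $\cN_1$ and $\cN_2$, respectively. The vectors $x$ occurring in $\cN_l$ form a space of codimension $m_l-\rank\bar B_l$. By (C1),
\begin{equation}\label{codim}
\dim\cU/\cU'\le R_1-p_1\ \text{ if }p_1>0,\qquad \dim\cV/\cV'\le R_2-p_2\ \text{ if }p_2>0.
\end{equation}
The space $\cU+\cV$ projects onto $L_a$ with kernel $0\oplus L_{\gamma_1}$. By \eqref{facts} and (C2),
\begin{equation}\label{UV}
\dim(\cU+\cV)\ge\RS,\qquad\dim\big(\cU+\cV+(0\oplus\cW_1)\big)\ge\RS+p_2-p_0 .
\end{equation}

The $2p_2$ columns of \eqref{Mi} that involve $V_0$, $V_2$ or $W_2$ span
\[
\cF=\im[V_0,A_2V_2]\oplus\im\bar B_1[W_0,W_2].
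\]
Generically both summands have dimension $p_2$, by the injectivity of $\Psi$ and by (C2). The remaining columns are $p_1-p_0$ generic vectors of $\cU'$, $R_1-p_1$ of $\cU$, and $R_2-p_2$ of $\cV$. By \eqref{rado}, it suffices to show that, for generic $(V_2,W_2)$,
\begin{subequations}
\begin{align}
\dim(\cF+\cU')&\ge2p_2+p_1-p_0,\label{r1}\\
\dim(\cF+\cV)&\ge p_2+R_2,\label{r2}\\
\dim(\cF+\cU+\cV)&\ge p_2+\RS-p_0,\label{r3}\\
\dim(\cF+\cU'+\cV)&\ge p_2+R_2+p_1-p_0,\label{r4}\\
\dim(\cF+\cU)&\ge2p_2+R_1-p_0.\label{r5}
\end{align}
\end{subequations}
The spaces in \eqref{r1} and \eqref{r2} contain the second summand of $\cF$, and their first projections contain $\im\Psi$ and $L_{a_2}$, respectively. This proves those two bounds. Bound \eqref{r3} follows from \eqref{UV}, since $\bar B_1W_2$ consists of $p_2-p_0$ generic vectors of $\cW_1$. Bound \eqref{r4} follows from \eqref{r2} if $p_1=0$, and from \eqref{r3} and \eqref{codim} otherwise.

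For \eqref{r5}, let $\cU_0=\cU+(\im V_0\oplus0)$. Since $C_1V_0$ is injective, $\dim\cU_0=q_1+p_0\ge R_1+p_0$. This settles the case $p_2=p_0$. If $p_2>p_0$, apply Lemma~\ref{l:pencil} modulo $\cU_0$, with $p=p_2-p_0$, to the maps
\[
\phi(x,w)=(A_2x,0),\qquad\psi(x,w)=(0,\bar B_1w)
\]
on $\cN_2$. The term $2p$ of the lemma is large enough by the bound on $\dim\cU_0$. The term $n$ is large enough because \eqref{codim} and \eqref{UV} give $\dim(\cU+\im\phi+\im\psi)\ge R_1+2p_2-p_0$. For the term $p+\rho$, we need $\dim(\cU_0+\im\chi)\ge R_1+p_2$ for each nontrivial combination $\chi$. Up to scaling there are three cases.
\begin{itemize}
\item For $\chi=\phi$, use \eqref{codim} and the first part of \eqref{UV}.
\item For $\chi=\psi$, the dimension is at least $a_1+\dim\cW_1\ge R_1+p_2$.
\item For $\chi=\psi-\lambda\phi$ with $\lambda\ne0$, project onto the second component. The image is $L_{c_1}+\cW_1$, of dimension $\mu-m_2$ by \eqref{ident} and \eqref{WY}. The kernel contains $(\cY(\lambda)+\im V_0)\oplus0$. By (C4), the total is at least $R_1+\RS-m_2=R_1+p_2$.
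\end{itemize}
This proves \eqref{Mi}. By (C1), we also have generically
\begin{equation}\label{room}
\rank[C_iK_i,\bar B_i]=\min\{\rank\bar B_i+R_i-p_i,\ m_i\}\ge\RS-p_i .
\end{equation}

\subsubsection{Decoding at the destinations}
Fix precoders with all these properties. Let $\Pi$ be a polynomial matrix with kernel $\im\Psi$, and set $G=G_0+\Theta\Pi$, so that $G\Psi=\Omega$. Choose $\Theta$ over $\K$ to maximize the rank of $H_1(G)$.

Suppose that $H_1(G)(u,v)=0$ with $(u,v)\ne0$, and let $y=A_2S_2u+A_1K_1v$. If $y=\Psi(v_0,v_1,v_2)$, then $x_1=K_1v-V_0v_0-V_1v_1$ and $x_2=S_2u-V_2v_2$ satisfy
\[
A_1x_1+A_2x_2=0,\qquad C_1x_1+\bar B_1W_2v_2=0.
\]
Now \eqref{Mi} forces $(u,v)=0$, a contradiction. Hence $\Pi y\ne0$, and there is a row vector $\theta$ with $\theta\Pi y=1$.

The matrix $H_1(G)$ has $\RS-p_1$ columns, so by \eqref{room} some $\bar B_1w$ lies outside its image. Add $w\theta$ to $\Theta$. The new matrix maps $(u,v)$ to $\bar B_1w$, and it agrees with the old one modulo this vector. Its rank is therefore larger, contradicting maximality.

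So $H_1(G)$, and likewise $H_2(G)$, is injective for generic $\Theta$. Taking the entries of $\Theta$ in $D^2\F[D]$ completes the proof of Lemma~\ref{l:main}.

\subsection{Remarks on the choice of the feedback matrices}
Two observations cover most of the conditions of Lemma~\ref{l:main}.

\begin{lemma}\label{l:gen}
Let all active columns of $E_1,E_2$ be generic, and let $p_0\ge\min\{k,p_1,p_2\}$. Then (C1) and (C2) hold. Moreover, (C3) holds if $p_0=\min\{p_1,p_2\}$, and (C4) holds if $\min\{k,p_1,p_2\}\le0$.
\end{lemma}
\begin{proof}
We have $\rank\bar B_i=\min\{b_i+f_i,m_i\}\ge R_j$ and $\dim\cW_i=\min\{\beta_i+f_i,\max\{\beta_i,c_i\}\}\ge p_j$. The second part of (C2) follows from the first if $p_0\ge k$. Otherwise $p_0=\min\{p_1,p_2\}$, and $\kappa_i\ge k+p_j-p_0$ by \eqref{deficit}. The claim on (C3) follows from \eqref{WY} and $p_i\le h$.

For (C4), consider the map $(x_1,x_2,w)\mapsto(A_1x_1-\lambda A_2x_2,Z_1,Z_2)$. Its rank is at least $a+\rank\bar B_l$ for either $l$, since $w$ does not enter the first component. The last two components have joint rank at most $\mu$, since the top $g$ levels of $x_r$ determine each $Z_l$ above level $c_l$. Hence
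\[
\dim\cY(\lambda)\ge a+\rank\bar B_l-\mu .
\]
If $k\le0$, take $l=j$ and use (C1). The remaining case is $p_i=0<p_j$, so that $\RS\le m_i$. If $b_i\ge c_i$, take $l=i$ and use $\rank\bar B_i=m_i$. If $b_i<c_i$, then $R_i+\RS\le m_j+c_i\le\mu$, and (C4) is trivial.
\end{proof}

With $p_0=0$, this proves Thm.~\ref{th:inner} when $\min\{p_1,p_2\}=0$. \emph{From now on assume $p_1,p_2>0$.} Then $a_i=c_i+h_i$. Put
\[
s_i=h_i+b_i,\qquad\tau=\max\{h,\ s_1-g,\ s_2-g\},\qquad a_0=\min\{a_1,a_2\},
\]
so that $s_1-s_2=\Delta_1-\Delta_2$. For $g<d\le b$, let $w_d$ have $-1$ on the $d$-th level of $x_r$ from the top, and zeros elsewhere. Since $s_i-g\le a_i$,
\begin{equation}\label{level}
(e_{s_i+1-d},\,w_d)\in\cN_i .
\end{equation}
Bound \eqref{bb} now reads $\RS\le a_i+g_i$. Together with \eqref{facts}, this shows that
\begin{equation}\label{kpos}
k>0\quad\Longrightarrow\quad b_i>c_i,\quad s_i=a_i+g_i,\quad\gamma_i=a_0-h_i\ge k .
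\end{equation}

\begin{lemma}\label{l:c3}
Suppose that $L_{\tau-u}\subseteq\cY(1)$ for some $0\le u\le p_0$, and that all but at most $p_0-u$ active columns of each $E_i$ are generic. Then (C3) holds.
\end{lemma}
\begin{proof}
Choose $i$ with $g_i\le g_j$. Then $\beta_i\le c_i$ and $h_i+\beta_i\le\tau$, so \eqref{facts} gives $p_1+p_2\le\min\{\tau+f_i,a_i\}$. Taking $x_r=0$ shows that $\cY(1)$ contains the columns of $E_1-E_2$. Starting from $L_{\tau-u}$, each generic column of $E_i$ adds a dimension, unless the span already contains $L_{a_i}$. Thus $\dim\cY(1)\ge\min\{\tau+f_i-p_0,a_i\}$.
\end{proof}

\section{Achievability for $\Delta_1=\Delta_2$}\label{s:bal}
Here $s_1=s_2=s$, and shared vectors exist without feedback. Take the active columns of $E_1,E_2$ generic, and let
\[
p_0=\min\{p_1,p_2,\tau-h\},\qquad V_0=[e_{h+1},\dots,e_{h+p_0}].
\]
For $h<\ell\le\tau$, the vector $(e_\ell,w_{s+1-\ell})$ lies in $\cN_1\cap\cN_2$ by \eqref{level}. This defines $W_0$, and $\rank C_iV_0=p_0$.

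If $k>0$, then \eqref{kpos} gives $s-g=a_0$ and $\tau-h=\min\{\gamma_1,\gamma_2\}\ge k$. Thus $p_0\ge\min\{k,p_1,p_2\}$ in all cases, and Lemma~\ref{l:gen} gives (C1) and (C2). Condition (C3) follows from Lemma~\ref{l:gen} if $p_0=\min\{p_1,p_2\}$, and from Lemma~\ref{l:c3} with $u=p_0=\tau-h$ otherwise.

Condition (C4) follows from Lemma~\ref{l:gen} if $k\le0$. If $k>0$, then $h=s-\min\{b_1,b_2\}$ and $g=s-a_0$, which give $h+\mu=a+b$. Also $p_0\ge\RS-\max\{a,b\}$ and $R_i\le\min\{a,b\}$. Therefore
\[
\dim(\cY(\lambda)+\im V_0)\ge h+p_0\ge R_i+\RS-\mu ,
\]
and Lemma~\ref{l:main} applies.

\section{Achievability for $\Delta_1\ne\Delta_2$}\label{s:unbal}
Let $s=\max\{s_1,s_2\}$. For $h<\ell\le\tau$, apply \eqref{level} with $d=s+1-\ell$. Since $s_1\ne s_2$, this gives a vector of $\cY(\lambda)$ whose highest nonzero level is $\ell$. Hence
\begin{equation}\label{Ltau}
L_\tau\subseteq\cY(\lambda)\quad\text{for all }\lambda\ne0 .
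\end{equation}
We have $s-g+\mu=\max\{\Delta_1,\Delta_2\}$ and $h+\mu\ge\max\{a_i+b_j,c_1+c_2\}$. So $\tau+\mu\ge\Delta\ge\RS+R_i$, by \eqref{star} and \eqref{ba}. Thus (C4) holds for any feedback matrices.

\subsection{Case $\RS\le a$}
Take $p_0=0$ and generic active columns. Lemma~\ref{l:gen} gives (C1) and (C2). Lemma~\ref{l:c3} with $u=0$ gives (C3).

\subsection{Case $\RS>a$}
Now \eqref{kpos} applies, and (C1) holds because $\rank B_i=m_i$. We use feedback to create the shared vectors.

\subsubsection{Allocation of the feedback channel}
By \eqref{ident}, $\kappa_i\le\mu-m_j$, with equality when $a_i\le a_j$. Hence
\[
d_0:=\min\{d_1,d_2\}=k+\RS-\mu\le k .
\]
By \eqref{deficit} and \eqref{bf}, $d_i\le f\le f_1+f_2$. Define
\[
t_i=(d_j-f_j)^+,\qquad p_0=\max\{t_1,t_2,d_0\},\qquad t_0=p_0-t_1-t_2,\qquad\delta_i=\kappa_i-\beta_i .
\]
These numbers have the following properties.
\begin{enumerate}
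\item[(P1)] If $t_i>0$, then $t_i\le k-\delta_j$, since $p_i\le\beta_j+f_j$. With \eqref{deficit}, this gives $p_0\le\min\{k,p_1,p_2\}$.
\item[(P2)] $t_0\ge0$. Indeed, if $t_1,t_2>0$, then $t_1+t_2=d_1+d_2-f_1-f_2\le d_0$.
\item[(P3)] $t_i\le f-f_j\le f_i$. Since also $d_0-t_j\le d_i-t_j\le f_i$, we get $t_i+t_0=p_0-t_j\le f_i$.
\item[(P4)] If $g_j\ge g_i$, then $\beta_j\ge c_j\ge\gamma_j$, so $\delta_j=0$.
\end{enumerate}
We build $t_l$ shared vectors of type $l$, for $l=0,1,2$. Each vector of type $i\in\{1,2\}$ is assigned a feedback coordinate heard by source $i$ alone. Each vector of type $0$ is assigned either a coordinate heard by both sources, or one exclusive coordinate of each. By (P3), this can be done without using any coordinate twice.

\subsubsection{Processing feedback at the sources}
In a shared vector $(v,(x_r,x_f))$, let $x_f$ be the indicator of its assigned coordinates.

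For type $0$, take $v$ generic in $L_{a_0}$ and $x_r=0$. Set the assigned columns of $E_1$ and $E_2$ to $-v$.

For type $i$, take $v$ generic in $L_{a_0-\delta_j}$, so that $C_jv\in L_{\min\{\beta_j,\gamma_j\}}$. The map $B_j$ sends the vectors whose top $g$ levels vanish onto $L_{\min\{\beta_j,c_j\}}$. So a shift of $-C_jv$ gives such an $x_r$ with $C_jv+B_jx_r=0$. Then $B_ix_r\in L_{\min\{\beta_i,c_i\}}$. Set the assigned column of $E_i$ to $-(C_iv+B_ix_r)$, shifted up by $h_i$ levels.

All these vectors lie in $\cN_1\cap\cN_2$. The other $f_i+t_j-p_0$ active columns of $E_i$ are generic. The prescribed columns are $\F$-linear in the vectors $v$, so polynomial parameters give polynomial matrices $E_i$.

\subsubsection{Achievable region}
The columns of $C_iV_0$ are $t_0$ generic vectors of $L_{\gamma_i}$, $t_1$ of $L_{\gamma_i-\delta_2}$, and $t_2$ of $L_{\gamma_i-\delta_1}$. By (P4), at most one of $\delta_1,\delta_2$ is positive. So (P1) and $k\le\gamma_i$ give $\rank C_iV_0=p_0$.

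The generic columns of $E_i$ give
\[
\dim(\cW_i+L_{\gamma_i})\ge\min\{\kappa_i+f_i+t_j-p_0,\ \mu-m_j\}\ge k+p_j-p_0,
\]
because $f_i+t_j\ge d_i$ and $\mu-m_j=k+p_j-d_0$.

The inequality $\dim\cW_i\ge p_j$ is clear if $p_j\le\beta_i$. Otherwise \eqref{facts} gives $\beta_i<p_j\le c_i$. Then $g_j>g_i$, and $\delta_j=0$ by (P4). Modulo $L_{\beta_i}$, each prescribed column of $C_iE_i$ is $-C_iv$, which is now generic in $L_{\gamma_i}$. By \eqref{rado},
\[
\dim\cW_i=\min\{\beta_i+f_i,\ \kappa_i+f_i+t_j-p_0,\ c_i\}\ge p_j ,
\]
where we used $p_0\le k$ for the middle term. This proves (C2).

Finally, \eqref{Ltau} and Lemma~\ref{l:c3} with $u=0$ give (C3). The proof of Thm.~\ref{th:inner} is complete.

\section{The Gaussian BFN with Noisy Feedback}\label{s:gauss}
For real $Q\ge2$, consider the network
\begin{equation}\label{gauss}
Y_0=Q^{a_1}X_1+Q^{a_2}X_2+\nu_0,\qquad Z_i=Q^{c_i}X_i+Q^{b_i}X_r+\nu_i,\qquad Y_i=Q^{f_i}X_f+\nu_i'.
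\end{equation}
The noises are independent standard Gaussians. Each of the four real inputs has average power at most one.

\begin{theorem}\label{th:gauss}
Fix nonnegative integers $a_i,b_i,c_i,f_i$, and define $\cR$ with $f=\max\{f_1,f_2\}$. There is a constant $\Gamma$, depending only on these integers, such that for all $Q\ge2$ the capacity region of \eqref{gauss}, in bits, is within Hausdorff distance $\Gamma$ of $(\log_2Q)\cR$.
\end{theorem}
By rescaling $Q$, this determines the generalized degrees-of-freedom region of \eqref{gauss} for all nonnegative rational exponents.

Both directions use digit expansions, as in \cite{CJS}. Let $\xi_1,\xi_2,\ldots\in\{0,\dots,\lceil Q\rceil-1\}$ be the greedy base-$Q$ digits of the fractional part of an input $X$. Then $Q^nX=Q^n\lfloor X\rfloor+\sum_{l\le n}\xi_lQ^{n-l}+r$ with $0\le r<1$. Apart from the terms in $\lfloor X\rfloor$, every output therefore has the form
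\begin{equation}\label{digits}
\sum_{\ell\ge1}\sigma_\ell Q^{\ell-1}+r+\nu,\qquad0\le r<2 .
\end{equation}
Here $\sigma_\ell$ is the integer sum of the at most two digits that meet on level $\ell$ in \eqref{model}. Constants below may depend on the exponents, but not on $Q$.

\subsection{Achievability}
We may assume that $Q$ is large. Choose a prime $q\in[Q/4,Q/2]$, and use inputs in $[0,1)$ with digits below $q$. Distinct vectors $(\sigma_\ell)$ give sums in \eqref{digits} at least $1$ apart. So the output and $\lfloor r+\nu\rfloor$ determine $(\sigma_\ell)$. The entropy of $\lfloor r+\nu\rfloor$ is at most an absolute constant $\Gamma_0$.

Following the idea of compute-forward \cite{NG}, all nodes use one linear code over $\F_q$ of length $n$. Its parity-check matrix is uniformly random, with $\lceil n(\Gamma_0+2)/\log_2q\rceil$ rows. On each level a transmitter sends a codeword plus an independent uniform dither known to all nodes. The transmitted digits are then i.i.d.\ uniform and independent of the code.

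With probability tending to one, the sequence of values $\lfloor r+\nu\rfloor$ at a receiver lies in a typical set of size at most $2^{n(\Gamma_0+1)}$. This leaves at most that many candidates for each sequence $\sigma_\ell\bmod q$. Its syndrome is known from the dithers, and by the union bound the syndrome excludes all wrong candidates with probability tending to one. The receiver thus recovers the sum of the codewords on each level.

One block therefore emulates at least $n(1-(\Gamma_0+2)/\log_2q)-1$ parallel uses of \eqref{model} over $\F_q$. Run a code from Thm.~\ref{th:inner} on each parallel copy, let $n\to\infty$, and fix good dithers and a good parity-check matrix. This achieves $(\log_2q-\Gamma_0-2)\cR$, and $\log_2q\ge\log_2Q-2$.

\subsection{Upper bound}
Take a reliable code of length $N$, and let $q=\lceil Q\rceil$. We simulate its run exactly with the deterministic network over $\mathbb Z_q$ and a small amount of public information.

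The densities of $r+\nu$, for $0\le r\le2$, are all bounded by twice one fixed probability density. So $r+\nu$ can be generated by rejection sampling from common randomness $\Xi$ that is independent of the messages, as in \cite{HJMR}. The index of the accepted sample is geometric with mean two.

Let $J$ list, for all times, these indices, the integer parts of the inputs, and the carries $\lfloor\sigma_\ell/q\rfloor\in\{0,1\}$. An integer variable with second moment $v$ has entropy at most $\frac12\log_2(2\pi e(v+\frac1{12}))$. The power constraints and concavity therefore give $H(J)=O(N)$.

Given $(\Xi,J)$, each Gaussian output is a function of the simultaneous output $(\sigma_\ell\bmod q)_\ell$ of \eqref{model} over $\mathbb Z_q$. So the code becomes a code for that network, with possibly dependent messages. Appendix~\ref{app:outer} covers such codes. Apply its inequalities for each value of $(\Xi,J)$ and average. Conditioning on $(\Xi,J)$ reduces $H(M_i|M_j)$ and $H(M_1,M_2)$ by at most $H(J)$, and the equivocations at the destinations remain $o(N)$. Hence \eqref{ba}--\eqref{bf} hold with their right sides multiplied by $\log_2q\le\log_2Q+1$, up to an additive constant. This proves Thm.~\ref{th:gauss}.

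\section{Net Feedback Gain}\label{s:net}
We return to \eqref{model}. Let $C$ be the sum-capacity with a feedback channel of rank $f\ge1$, and let $C_0$ be the sum-capacity without feedback. We use the ratio of \cite{CST}, with the rank as the cost of feedback: $\eta=(C-C_0)/f$. There is a net gain if $\eta>1$.

\begin{corollary}
We always have $\eta\le2$. Some linear feedback channel gives a net gain if and only if, for both choices of $(i,j)$,
\[
b_j<\min\{a_i,c_j\}\qquad\text{and}\qquad b_1+b_2+2\le\max\{a_i,c_i\}.
\]
In that case one feedback symbol heard by both sources gives $\eta=2$.
\end{corollary}
\begin{proof}
The sum-capacity is the minimum of the sum-rate bounds and the sum of the two bounds \eqref{ba}. Feedback raises each bound by at most $f$, so $\eta\le2$.

If $\eta>1$, then $C_0$ must be the sum of the bounds \eqref{ba}, and feedback must raise both. Hence $b_j<\min\{a_i,c_j\}$ and $C_0=b_1+b_2$. Now \eqref{bb} gives $\max\{a_i,c_i\}\ge C>b_1+b_2+1$.

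Conversely, take $f_1=f_2=f=1$ and $R_i=b_j+1$. The stated conditions give \eqref{ba}--\eqref{be} directly. If some $a_i\ge\RS$, then $\Delta_i+1\ge2\RS$. Otherwise $c_1+c_2\ge2\RS$. So \eqref{bf} holds as well, and $C=C_0+2$.
\end{proof}

\section{Summary}\label{s:sum}
We have determined the capacity region of the linear deterministic BFN with out-of-band relay-source feedback, for all forward gains and all linear feedback channels. When $\Delta_1\ne\Delta_2$, feedback has a role that it lacks in symmetric networks: it restores the alignment needed for neutralization. The same region gives the Gaussian capacity region to within a bounded gap when the gains are fixed integer powers of one parameter. We have not obtained a gap that is uniform in the exponents, nor treated direct links or in-band feedback.

\appendices
\section{Proof of Thm.~\ref{th:outer}}\label{app:outer}
For use in Sect.~\ref{s:gauss}, we allow the symbols to lie in any finite abelian group and the messages to have any joint distribution. Entropies are measured in symbols. Signals without a time index are sequences of length $N$.

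Put $\mathsf H=H(M_1,M_2)$ and $\epsilon=H(M_1|Z_2)+H(M_2|Z_1)$. Write $\lesssim$ for an inequality that holds up to an absolute constant times $\epsilon$. We prove the bounds with $NR_i$ replaced by $H(M_i|M_j)$ and $N\RS$ replaced by $\mathsf H$. The theorem follows, since $\epsilon=o(N)$ by Fano's inequality.

At time $t$, the relay inputs are functions of $Y_0^{t-1}$, and $X_{i,t}$ is a function of $(M_i,Y_0^{t-1})$. So $Z_i$ is a function of $(M_i,Y_0)$, and
\begin{equation}\label{dec}
H(M_j|M_i,Y_0)\lesssim0 .
\end{equation}

\subsection{Cut-set and cooperation bounds}
Expanding over time gives $H(M_i|M_j)\lesssim H(Y_0|M_j)\le Na_i$. Also, $Z_j$ is a function of $(M_j,Y_j,B_jX_r)$, so $H(M_i|M_j)\lesssim H(Z_j|M_j)\le N\min\{m_j,b_j+f_j\}$. This proves \eqref{ba}. Next,
\begin{align*}
\mathsf H&\lesssim H(Z_i)+H(Y_0|Z_i,M_j)\le N(m_i+h_i),\\
\mathsf H&\lesssim H(Y_0,Z_i)\le N(c_i+\max\{h_i,a_j\}),\\
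\mathsf H&\lesssim H(Z_1,Z_2)\le N\mu,\\
\mathsf H&\lesssim H(B_jX_r,Z_i,Y_j)\le N(b_j+\max\{c_i,b_i-b_j\}+f_j).
\end{align*}
In the first two lines, we use \eqref{dec} and expand over time. Given $Y_0^{t-1}$, the output $Z_{i,t}$ is equivalent to $C_iX_{i,t}$, which leaves only the lowest $h_i$ levels of $A_iX_{i,t}$ unknown. In the third line, the top $g$ levels of $X_r$ determine each $Z_i$ above level $c_i$. In the fourth, $M_j$ is decoded from $Z_i$, after which $Z_j$ can be rebuilt. These are \eqref{bb}--\eqref{be}.

\subsection{The bound for $\Delta_1\ne\Delta_2$}
Let $R^*$ be the least right side in \eqref{bb}--\eqref{be}. If $R^*\le m_i$ for some $i$, the proof of \eqref{star} gives $2R^*\le\Delta$. If $R^*\le a_i$ for some $i$, then $2R^*\le a_i+\max\{b_j,b_i+c_j\}+f_i\le\Delta+f$. In both cases \eqref{bf} follows from the earlier bounds.

So assume $R^*>\max\{a,m_1,m_2\}$ and, by symmetry, $a_1\ge a_2$. Then \eqref{bb} gives $a_i>c_i$ and $b_i>c_i$, and \eqref{bc} gives $a_2>h_1$. In particular, $Y_0=X_1+X_2$. Extend $C_i$ to $L_a$ as the downward shift by $h_i$, and define
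\[
T_i=C_iY_0+B_iX_r=Z_i+C_iX_j .
\]
Let $U$ consist of $Y_1$, $Y_2$, the top $g_2$ levels of $X_r$, and the levels of $Y_0$ above $a_2$. The last of these are also the levels of $X_1$ above $a_2$. All of $U,T_1,T_2$ are functions of $Y_0$. Moreover, $U$ determines $Z_1$ above level $\kappa=\max\{a_2-h_1,\,b_1-g_2\}$.

\emph{Step 1.} By \eqref{dec}, $\mathsf H\lesssim Na_1+H(M_2|Y_0)$. Since $(U,M_2)$ determines $X_2$,
\begin{align}
H(T_1|U)+I(Y_0;M_2|U,T_1)&=H(T_1|U,M_2)+I(Y_0;M_2|U)\nonumber\\
&=H(Z_1|U,M_2)+I(Y_0;M_2|U)\nonumber\\
&=H(Z_1|U)+H(M_2|U,Z_1)-H(M_2|Y_0)\nonumber\\
&\lesssim N(\kappa+a_1)-\mathsf H.\label{step1}
\end{align}

\emph{Step 2.} The pair $(T_1,T_2)$ determines the top $\min\{b_1,b_2\}$ levels of $X_r$. To see this, let $(y,x)$ be the difference of two values of $(Y_{0,t},X_{r,t})$ with the same $(T_{1,t},T_{2,t})$. Then $C_iy=-B_ix$ for both $i$. Suppose that the first nonzero level of $x$ is the $d$-th from the top, with $d\le\min\{b_1,b_2\}$. The highest nonzero level of $y$ is then $h_i+b_i+1-d$ for both $i$. This contradicts $\Delta_1\ne\Delta_2$.

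We deduce that
\begin{equation}\label{step2}
H(Y_0|U,T_1,T_2,M_1)\lesssim I(Y_0;M_2|U,T_1).
\end{equation}
If $b_1\le b_2$, then $(U,T_1,T_2,M_1)$ determines $Z_1$. As $Y_0$ is a function of the messages, the left side is at most $\epsilon$. If $b_2<b_1$, the same argument gives $H(Y_0|U,T_1,T_2,M_2)\lesssim0$. The left side of \eqref{step2} is then at most
\[
H(Y_0|U,T_1,T_2)\lesssim I(Y_0;M_2|U,T_1,T_2)\le I(Y_0;M_2|U,T_1),
\]
where the last step holds because $T_2$ is a function of $Y_0$.

\emph{Step 3.} The variables $(Z_2,Y_1,Y_2,M_1)$ determine $X_1$, and hence $U$ and $T_2$. Using \eqref{dec}, \eqref{step2} and \eqref{step1} in turn,
\begin{align*}
\mathsf H&\lesssim H(Z_2,Y_1,Y_2)+H(M_2|U,T_2,M_1)\\
&\lesssim N(b_2+f)+H(T_1|U)+H(Y_0|U,T_1,T_2,M_1)\\
&\lesssim N(b_2+f+\kappa+a_1)-\mathsf H .
\end{align*}
Since $a_1+b_2+\kappa=\max\{\Delta_2,\Delta_1\}\le\Delta$, this proves \eqref{bf}.

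\section{Proof of Lemma~\ref{l:pencil}}\label{app:pencil}
It suffices to find one choice of vectors that attains $d=\min\{2p,p+\rho,n\}$. We may take the target space to be $\im\phi+\im\psi$, and we use induction on $p$. If $d\le p$, choose the vectors one at a time, each enlarging the span until the target is filled. So assume $d>p$. Then $p\ge1$, $\rho\ge1$ and $n\ge2$.

First, $\phi\xi$ and $\psi\xi$ are independent for generic $\xi$. This is clear if both maps have rank one, since their images differ. Otherwise one of them, say $\phi$, has two nonproportional coordinate forms $\phi_1,\phi_2$. Dependence for all $\xi$ would give the polynomial identities $\phi_1\psi_l=\phi_l\psi_1$. The identity for $l=2$ forces $\psi_1=\lambda\phi_1$ for some $\lambda$. Then $\psi=\lambda\phi$, contradicting $\rho\ge1$.

Every nontrivial combination of $\phi$ and $\psi$ has rank at least $d-p$. Call it \emph{critical} if equality holds, and note that $2(d-p)\le d\le n$. We claim that, for generic $\xi$, the plane $\mathcal P=\operatorname{span}\{\phi\xi,\psi\xi\}$ lies in the image of no critical combination.

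If there is at most one critical combination up to scaling, the claim holds because its image is a proper subspace. Otherwise, the images of any two nonproportional critical combinations span the target, so they intersect trivially. The plane $\mathcal P$ contains a nonzero vector of each image, and so it lies in none.

Now pass to the quotient by $\mathcal P$. The target loses two dimensions. Critical ranks drop by at most one and all other ranks by at most two, so every rank is at least $d-p-1$. By induction, $p-1$ further vectors give at least $d-2$ dimensions in the quotient. Together with $\mathcal P$, they give $d$.

\end{document}
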